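# Targeted Friend Recommendation in Bounded-Degree Social Networks: A Computational Phase Transition at the Epidemic Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A new friend is valuable to a user only where the existing friends fail. We study the complexity of approximating this marginal influence on a given target, with relative error, in the independent cascade model. Friendships are mutual, every node other than the user has at most $\Delta\ge3$ friends besides the user, and the propagation probabilities among these nodes lie in a fixed interval $[a,b]\subset(0,1)$. If $(\Delta-1)b<1$, we give a deterministic fully polynomial-time approximation scheme. It yields a $(1-\frac1e-\varepsilon)$-approximation for recommending $k$ friends so as to increase the influence on any prescribed audience. If $(\Delta-1)b>1$ and $a<b$, both problems are NP-hard to approximate within a factor of $2^{n^{1/4}}$ on $n$ nodes, even for one recommendation and one target. If $(\Delta-1)b>1$ and $a=b$, approximating the marginal influence is #BIS-hard. The epidemic threshold is therefore also a computational threshold.**

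***Index Terms*—Friend recommendation, marginal influence, multipath effect, approximate counting, phase transition.**

## I. Introduction

Online Social Networks (OSNs) suggest new friends to their users, and many users accept these suggestions in order to be heard. Zheng and Wu [1] formulated the resulting problem: choose $k$ new friends for a given user, $v_0$, to maximize the influence of $v_0$. Their greedy algorithm is driven by the *marginal influence*, which is the increase in the probability of influencing a node when one more friend is recommended.

The computation is obstructed by the *multipath effect*, since influence may travel along exponentially many overlapping paths. Using an average-case estimate that treats paths as independent, Zheng and Wu distinguished two regimes by a product of the degree and the edge weight. Below one, a few paths should dominate. Above one, probabilities should saturate. They expected both regimes to be tractable. This paper asks what happens to the marginal influence in the two regimes in the worst case.

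The question is not answered by estimating influence probabilities, for which Feng, Fu, and Guo recently gave a randomized approximation scheme on all graphs [2]. A marginal influence is a difference of two such probabilities, and it can be exponentially smaller than either.

A small example shows the new difficulty. A path from a new friend to a target is useful only if no existing friend influences it. One existing friend who touches the path twice is less likely to do so than two friends who each touch it once. Hence, distant parts of a useful path attract each other, and this attraction can encode hard problems. If friendships are mutual, however, the shared friend also provides a shortcut between the two parts. We show that the shortcuts eliminate long-range attraction below the epidemic threshold. Above it, mutual friendships can be assembled into almost one-way channels, and the shortcuts disappear.

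Our contributions concern networks with mutual friendships, maximum degree $\Delta\ge3$, and edge weights in a fixed interval $[a,b]\subset(0,1)$. The edges at $v_0$ are unrestricted.

- For $(\Delta-1)b<1$, we give a deterministic Fully Polynomial-Time Approximation Scheme (FPTAS) for the marginal influence. It yields a deterministic $(1-\frac1e-\varepsilon)$-approximation for the increase of influence on any audience.
- For $(\Delta-1)b>1$ and $a<b$, both problems are NP-hard to approximate within $2^{n^{1/4}}$. Without mutual friendships, they are this hard on both sides of the threshold.
- For $(\Delta-1)b>1$ and $a=b$, which is ordinary bond percolation, approximating the marginal influence is #BIS-hard.

Section II reviews earlier work, and Section III states the problem. Section IV proves the hardness results. Section V gives the algorithms. Section VI concludes and lists the remaining cases.

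## II. Related Work

**Friend Recommendation.** Greedy influence maximization goes back to Kempe et al. [3]. It was applied to new edges at the seeds in [1, 4]. Exact influence computation is #P-hard [5], so guarantees usually rest on sampling [3, 6], which does not resolve exponentially small gains. Exact marginal gains can be computed on graphs of bounded treewidth [7]. Our algorithm allows unbounded treewidth.

**Network Reliability.** The probability of influencing a node is a two-terminal reliability. It has a Fully Polynomial-time Randomized Approximation Scheme (FPRAS) on acyclic graphs [8] and on general graphs [2]. The same papers show that its complement is #BIS-hard, that is, at least as hard to approximate as the number of independent sets in a bipartite graph. Up to a known factor, the marginal influence is the Birnbaum importance [9] of an edge at the source. It combines a connection with a disconnection, and the schemes of [2, 8] do not cover it.

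**Computational Phase Transitions.** The model for our result is the threshold for independent sets established by Weitz [10] and Sly [11]. Several of our ingredients also have precedents. Long subcritical clusters on lattices are thin chains, by Ornstein–Zernike theory [12]. Finite memory is a classic relaxation of self-avoidance [13]. Correlation under a disconnection constraint was studied by van den Berg and Kahn [14]. Shared neighbors cause the hardness of secluded path problems [15]. Our gadgets use block renormalization and contour counting [16].

## III. Preliminaries and Problem Formulation

### A. Independent Cascade

An OSN is a directed graph $G=(V,E)$ with $n$ nodes and rational edge weights. Each edge $e_{xv}$ is independently *live* with probability $w_{xv}$, and is otherwise *dead*. We write $x\to v$ if there is a live path, possibly empty, from $x$ to $v$. The nodes influenced by $v_0$ are those with $v_0\to v$ [3].

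For an existing friend $u$, let $q_u=w_{v_0u}$. For any other node $u\neq v_0$, let $q_u=f_{v_0u}w_{v_0u}$, where $f_{v_0u}\in[0,1]$ is the friend acceptance probability. As in [1], recommending $u$ adds an edge from $v_0$ to $u$ with weight $q_u$. Let $p_R(t)$ be the probability that $t\ne v_0$ is influenced when the set $R$ is recommended.

***Definition** 1:* The *marginal influence* of a candidate $u\notin R$ on a target $t$ is
$$\mu_R(u,t)=p_{R\cup\{u\}}(t)-p_R(t)=q_u\Pr\nolimits_R[u\to t,\ v_0\not\to t].\tag{1}$$

### B. Problem Formulation

Given an audience $\mathcal A\subseteq V\setminus\{v_0\}$, *targeted friend recommendation* asks for a set $R$ with $|R|\le k$ that maximizes
$$\sigma_{\mathcal A}(R)=\sum_{t\in\mathcal A}\big(p_R(t)-p_\emptyset(t)\big).$$
When the audience is everyone, this is the increased influence spread evaluated in [1].

***Definition** 2:* Fix an integer $\Delta\ge3$ and rationals $0<a\le b<1$. A network belongs to $\mathcal N(\Delta,a,b)$ if, in $G-v_0$, the reverse of every edge is an edge, every node has at most $\Delta$ neighbors, and every weight lies in $[a,b]$.

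The two directions of a friendship may have different weights. An FPTAS returns a value within a factor of $1\pm\varepsilon$ of the truth, in time polynomial in the input length and $1/\varepsilon$.

### C. Probabilistic Tools

We use four known facts.

**(T1) Harris's inequality [17].** Two increasing functions of independent bits are nonnegatively correlated. So are two decreasing functions.

**(T2) Reimer's inequality [18].** For events $\mathcal E,\mathcal F$ on independent bits, let $\mathcal E\,\square\,\mathcal F$ be the event that they are certified by disjoint sets of bits. Then $\Pr[\mathcal E\,\square\,\mathcal F]\le\Pr[\mathcal E]\Pr[\mathcal F]$.

**(T3) Percolation on expanders [19, Theorems 2.1 and 3.2].** Take a sequence of $\Delta$-regular expanders $X$ with girth tending to infinity, and keep each edge independently with probability $b>1/(\Delta-1)$. There is $\zeta>0$ such that, with probability $1-o(1)$, one component has at least $\zeta|X|$ nodes and all others have $o(|X|)$ nodes. Such sequences exist for every $\Delta\ge3$, by the theory of random regular graphs [20].

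**(T4) Symmetric friendships.** Two opposite edges of equal weight may be replaced by one undirected edge without changing the law of the set reached from a given node, or of the set that reaches it. Indeed, a graph search tests at most one of the two directions.

## IV. Hardness of Friend Recommendation above the Threshold

### A. Overlap between Old and New Friends

We first build a network with one-directional edges, called the *skeleton*. Edges from $v_0$ have weight $b$. All other edges have a common weight $p\in[p_0,b]$, where $p_0>0$ is a constant.

Let $\Gamma$ be a loopless multigraph on $\{1,\dots,\nu\}$ with at most $m$ edges, and let $N\ge1$. The *chain* of $\Gamma$ has nodes $s_x,s'_x$ for each vertex $x$. They are joined by two directed paths, the *tracks* $(x,+)$ and $(x,-)$, with $mN$ interior nodes each. There is an edge from $s'_x$ to $s_{x+1}$, where $s_{\nu+1}=t$.

Each interior node receives one edge from a *feeder*, which is an existing friend of $v_0$. For each edge $xx'$ of $\Gamma$, there are $N$ feeders that each feed one node of $(x,+)$ and one of $(x',-)$. Another $N$ do the same for $(x,-)$ and $(x',+)$. The remaining interior nodes have private feeders.

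The skeleton consists of the chains of two such multigraphs, $\Gamma_1$ and $\Gamma_2$, which share only $v_0$ and $t$. Let $u_i$ be the first node of chain $i$, and let $c_i$ be the size of a maximum cut of $\Gamma_i$. Every node except $v_0$ meets at most three edges.

***Lemma** 1:* There are $Z\ge2^{-O(\nu mN)}$ and $\varrho\ge1+b(1-b)p_0^2$ such that, for $i=1,2$,
$$(1-b)^{\nu+1}Z\varrho^{Nc_i}\le\Pr[u_i\to t,\ v_0\not\to t]\le2^\nu Z\varrho^{Nc_i}.\tag{2}$$

Proof: A path from $u_i$ to $t$ picks one track per vertex, and so defines a cut of $\Gamma_i$. A feeder with $j$ edges into the path passes no influence along them with probability $g_j=1-b+b(1-p)^j$. Note that $g_2-g_1^2=b(1-b)p^2$. Set
$$\varrho=g_2/g_1^2,\qquad Z=p^{\nu(mN+2)}g_1^{\nu mN}.$$
If the cut has size $c$, exactly $Nc$ feeders have two edges into the path. Hence, with probability $Z\varrho^{Nc}$, the path is live and receives no influence directly from a feeder. Summing over the $2^\nu$ paths gives the upper bound.

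For the lower bound, take the path of a maximum cut. Require in addition that the last edges of the $\nu$ unused tracks are dead, and that the edge into $t$ from the other chain is dead. These requirements are independent of the previous ones. Together they give $u_i\to t$ and $v_0\not\to t$. ■

### B. One-Way Channels from Mutual Friendships

In this subsection, $(\Delta-1)b>1$ and $a<b$.

A *cell* is an expander $X$ from (T3) in which $4J+1$ distinct edges are subdivided. The new nodes are *ports*: there are $J$ for each compass direction, and one spare. All edges of a cell have weight $b$ in both directions, and we treat them as undirected by (T4). An edge of $X$ is *open* if all of its pieces are live. The *core* is the largest open component of $X$, with ties broken in a fixed way, together with the ports joined to it by live edges.

A *grid* places cells on the sites of a rectangle in $\mathbb Z^2$, with two cell designs alternating like a checkerboard. Facing ports of adjacent cells are paired by $J$ disjoint paths of $\lambda$ edges, called *links*. Link edges have weight $b$ in the forward direction, which is right or up. Their backward weight is specified later. The maximum degree is $\Delta$.

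A site is *good* if the following hold, and is *bad* otherwise:

1. Any two of its ports that are connected inside the cell belong to the core.
2. For each adjacent site, some link between the two cells is live in the forward direction and has both ends in cores.

***Lemma** 2:* For every $\eta>0$, there are $J$, $\lambda$, and two cell designs such that $Ja^\lambda\le\eta$, and any $s$ given sites are all bad with probability at most $\eta^{s/13}$.

Proof: Let $J=\lceil(ab)^{-\lambda/2}\rceil$. Then $Ja^\lambda\to0$ and $Jb^\lambda\to\infty$ as $\lambda\to\infty$. Fix $\lambda$ for now, and let $|X|\to\infty$. Choose the subdivided edges uniformly at random, independently for the two designs.

The law of the set $O$ of open edges is invariant under permutations of $E(X)$. Its size has the law $\mathrm{Bin}(|E(X)|-4J-1,b)+\mathrm{Bin}(4J+1,b^2)$, which is within $o(1)$ of $\mathrm{Bin}(|E(X)|,b)$ in total variation. Hence, the conclusion of (T3) holds for $O$. Also, $O$ and its complement have linear size with probability $1-o(1)$.

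Condition on $O$ and on the states of the two edges at each port. Ports with two live edges are placed uniformly in $O$, and the others uniformly in its complement. Each port is joined to at most one open component. Two ports touch the same component of size $o(|X|)$ with probability $o(1)$. Thus, condition 1 fails with probability $o(1)$.

The core contains at least a $(2\zeta/\Delta-o(1))$ fraction of $O$. Up to an error of $o(1)$, the ports in the core therefore dominate an independent sample with rate $b^2\zeta/\Delta$. Adjacent cells have independent designs, so condition 2 fails with probability at most
$$4\big(1-(b^2\zeta/\Delta)^2b^\lambda\big)^J+o(1).$$
Take $\lambda$ large, and then $X$ large. By averaging, some pair of designs makes each site bad with probability at most $\eta$.

Finally, sites at pairwise $\ell_1$-distance at least three are bad independently. Any $s$ sites contain at least $s/13$ such sites. ■

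We fix a sufficiently small absolute constant $\eta$. The cells are then fixed graphs that depend only on $\Delta,a,b$.

***Lemma** 3:* There is a constant $p_0>0$ with the following property. For every integer $\Lambda\ge1$, one can construct in polynomial time a network with $O(\Lambda^2)$ nodes, mutual friendships, maximum degree $\Delta$, weights in $\{a,b\}$, and two terminals $s,s'$ of degree one, such that
$$p_0\le\Pr[s\to s']\le b,\qquad\Pr[s'\to s]\le2^{-\Lambda}.$$

Proof: Take the grid on $\{0,\dots,\Lambda\}^2$ with backward weight $a$. Attach $s$ and $s'$ to the spare ports at $(0,0)$ and $(\Lambda,\Lambda)$ by friendships of weight $b$. Clearly, $\Pr[s\to s']\le b$.

Let $U$ be the set of sites reachable from $(0,0)$ by forward steps that start at good sites. The core at $(0,0)$ reaches the core of every site in $U$. Suppose that $(\Lambda,\Lambda)\notin U$. Consider the boundary between $U$ and the component of its complement that contains $(\Lambda,\Lambda)$. It is a self-avoiding dual path from the left or top side to the bottom or right side. Let it have $j$ steps.

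The first coordinate minus the second is negative at the start of this path and positive at its end. Hence, there are at most $2j$ possible starting points, and at least $j/2$ steps go right or down. Each such step crosses a forward edge that leaves $U$, and the tail of that edge is bad. The path thus specifies at least $j/4$ bad sites, and
$$\Pr[(\Lambda,\Lambda)\notin U]\le\sum_{j\ge1}2j\,3^j\eta^{j/52}\le\tfrac12 .$$
So, with probability at least $\frac12$, some node of the first cell reaches some node of the last. By (T1), requiring all edges of these two cells and both terminal edges to be live costs only a constant factor. This gives $p_0$.

A live path from $s'$ to $s$ projects to a walk on sites. Erasing loops leaves a path with $j\ge2\Lambda$ steps, at least half of them backward. Each backward step needs a link that is live backward. These events are independent, and each has probability at most $Ja^\lambda\le\eta$. Therefore, $\Pr[s'\to s]\le\sum_{j\ge2\Lambda}(4\sqrt\eta)^j\le2^{-\Lambda}$. ■

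### C. NP-hardness

***Theorem** 1:* Let $(\Delta-1)b>1$ and $a<b$. On $\mathcal N(\Delta,a,b)$, it is NP-hard to approximate $\mu_\emptyset(u,t)$ within a factor of $2^{n^{1/4}}$. The same holds for targeted friend recommendation with $k=1$ and $|\mathcal A|=1$.

Proof: We reduce from Max-Cut [21]. Consider a graph with $\nu$ vertices and $m/2$ edges, and a required cut size $1\le h\le m/2$. Let $\Gamma_1$ be this graph with every edge doubled. Let $\Gamma_2$ have the same vertices and $2h-1$ parallel edges. Then $c_1\ge c_2+1$ on yes-instances, and $c_1\le c_2-1$ on no-instances.

Build the skeleton with $N=(\nu m)^4$. Replace each edge not incident to $v_0$ by a copy of the network of Lemma 3. Set $q_{u_1}=q_{u_2}=b$, give all other candidates acceptance probability zero, and let $\mathcal A=\{t\}$. The result belongs to $\mathcal N(\Delta,a,b)$.

The copies are crossed forward independently, with a common probability $p\in[p_0,b]$. The reduction need not know $p$. Unless some copy can be crossed backward, reachability among skeleton nodes is the same as in the skeleton. For a suitable $\Lambda=O(\nu mN)$, this exception has probability at most $\frac12(1-b)^{\nu+1}Z$. Hence, Eq. 2 remains valid up to a factor of two.

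It follows that one of $\mu_\emptyset(u_1,t)$ and $\mu_\emptyset(u_2,t)$ exceeds the other by a factor of at least $\varrho^N2^{-O(\nu)}=2^{\Omega(N)}$. The first is the larger exactly on yes-instances. Since $n=O((\nu mN)^3)$, we have $n^{1/4}=O(N^{15/16})$. For large instances, the gap exceeds $2^{2n^{1/4}}$, so either approximation decides Max-Cut. ■

The threshold was used only to build one-way channels. The same proof, applied to the skeleton itself with $p=b$, gives both hardness statements for acyclic networks of degree three outside $v_0$, at *every* fixed weight $b\in(0,1)$. Mutual friendships are therefore essential in Section V.

### D. Equal Edge Weights

With equal weights, there are no one-way channels. Instead, a grid can imitate a node of large degree. We use [2, Theorem 3]: if there is an FPRAS for the probability that two given vertices are disconnected, in an undirected graph whose edges are live with probability $\frac12$, then #BIS has an FPRAS.

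***Lemma** 4:* Let $(\Delta-1)b>1$. For all $d$ and $\Lambda$, one can construct in time polynomial in $d$ and $\Lambda$ an undirected graph with maximum degree $\Delta$, all weights $b$, and $d$ terminals of degree two. It has independent events $A_1,\dots,A_d$ with a common probability $\theta$, bounded below by a positive constant. Outside an event of probability at most $2^{-\Lambda}$, distinct terminals $j,j'$ are connected exactly when $A_j$ and $A_{j'}$ hold.

Proof: Take the cells of Lemma 2 for the auxiliary value $a=b/2$, and make the links undirected with weight $b$. For an even $\rho$, take a grid of height $2\rho+1$ that contains a row of $d$ disjoint squares of radius $\rho$, with centers $2\rho+2$ apart. Terminal $j$ is the spare port at the center of square $j$. Let $A_j$ be the event that it is connected, inside the square, to a boundary cell of the square. These events are independent and equally likely. The forward argument of Lemma 3 bounds their probability from below.

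Suppose that each center is surrounded by a circuit of good sites at $\ell_\infty$-distances in $[\rho/2,\rho)$. Suppose also that good sites cross the grid from left to right at distance less than $\rho/2$ from the middle row. By planar duality [16], this can fail only if there is a path of $\rho/2$ bad sites, with diagonal steps allowed. That has probability at most $O(d\rho^2)(8\eta^{1/13})^{\rho/2}$, which is at most $2^{-\Lambda}$ for some $\rho=O(\Lambda+\log d)$.

The crossing meets every circuit, so the cores of all these sites are connected. If $A_j$ holds, a live path from terminal $j$ passes through two ports of a cell on its circuit. It therefore meets the core of that cell. Conversely, a terminal connected to another terminal must reach the boundary of its own square. ■

***Theorem** 2:* Let $(\Delta-1)b>1$. If $\mu_\emptyset(u,t)$ has an FPRAS on $\mathcal N(\Delta,b,b)$, then #BIS has an FPRAS.

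Proof: Let $\Gamma$ be a connected graph with $m$ edges and terminals $s,s'$. Its disconnection probability $P$ is at least $2^{-m}$. Replace $s$ by $v_0$, and every other vertex by a copy of the graph of Lemma 4. Replace each edge by a bundle of paths with edge weights $b$. Each end of a path is $v_0$ or a terminal used for nothing else.

A path *works* if it is live and the events $A_j$ at its terminals hold. Paths work independently. For length $i$, the probability is $\theta^2b^i$, or $\theta b^i$ if one end is $v_0$.

Let $\delta$ be a small constant times $\varepsilon/m$. Estimate $\theta$ within $\delta^2$ by sampling. For $i=1,2,\dots,O(\log\frac1\delta)$, add paths of length $i$ to a bundle as long as the estimated probability that none works stays at least $\frac12$. After stage $i$, this probability is $\frac12+O(b^i)$, and each stage adds $O(1)$ paths. Each bundle thus fails with true probability $\frac12\pm O(\delta)$. Since $d=O(m\log\frac1\delta)$ terminals suffice, $d$ and $\Lambda$ can be fixed before $\theta$ is estimated.

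Let $u$ and $t$ be two further terminals in the copy for $s'$, and let $q_u=b$. The event in Eq. 1 depends only on the set of nodes that reach $t$, so (T4) applies. Outside the exceptional events, it holds exactly when $A_u$ and $A_t$ hold and the working paths do not connect $s$ to $s'$. Hence,
$$\mu_\emptyset(u,t)=b\,\theta^2(1\pm O(\delta))^mP\pm m2^{-\Lambda}.$$
For a suitable $\Lambda=O(m+\log\frac1\varepsilon)$, an FPRAS for the left side gives one for $P$. ■

## V. Marginal Influence Computation below the Threshold

### A. Clusters That Avoid Existing Friends

Let $G\in\mathcal N(\Delta,a,b)$, and let $H$ be $G-v_0$ with all edges reversed. In this section, paths and weights refer to $H$. Let $C(A)$ be the set of nodes reached from $A$. We assume that, for a constant $\chi$,
$$\mathbb E|C(x)|\le\chi\quad\text{for every node }x.\tag{3}$$
If $(\Delta-1)b<1$, counting paths gives Eq. 3 with $\chi=1+\Delta b/(1-(\Delta-1)b)$.

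Independently *mark* each existing friend and each member of $R$, using probability $q_x$ for node $x$. Let $y_x$ be the probability that $x$ is unmarked, and let $y(A)=\prod_{x\in A}y_x$. Define
$$\tau(r,z)=\Pr[z\in C(r),\ C(r)\text{ has no mark}]=\mathbb E\big[y(C(r))\mathbf 1_{z\in C(r)}\big].$$
Then Eq. 1 reads $\mu_R(u,t)=q_u\tau(t,u)$.

Set $c=1/(4\chi^2)$. Fix a constant $D\ge\max\{2\Delta+2,1/a\}$ such that $\prod_v(1-w_{xv})\ge1/D$ for every $x$.

***Lemma** 5:* For all nodes $r,x,z$, we have $\tau(r,x)\tau(x,z)\le\tau(r,z)$. If $x'$ is a neighbor of $x$, then $\tau(r,x)\tau(x',z)\le D\,\tau(r,z)$.

Proof: Let $U$ be the set of nodes that reach a marked node. The event $U=U_0$ depends only on the marks and on the edges with heads in $U_0$. Given $U$, the edges of $H-U$ therefore keep their original law. Let $\pi_U(r,z)$ be the probability of a live path from $r$ to $z$ in $H-U$, taken to be zero if either node is in $U$. Then $\tau(r,z)=\mathbb E\,\pi_U(r,z)$.

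By (T1) in $H-U$, the value $\pi_U(r,z)$ is at least $\pi_U(r,x)\pi_U(x,z)$, and at least $a\,\pi_U(r,x)\pi_U(x',z)$. Each factor $\pi_U$ decreases with $U$, while $U$ increases with the marks and the live edges. Take expectations and apply (T1) again. ■

***Lemma** 6:* For every node set $A$, we have $\mathbb E\,e^{c|C(A)|}\le2^{|A|}$.

Proof: This is the tree-graph argument of Aizenman and Newman [22]. If $x$ reaches $j$ listed nodes, then some rooted binary tree with $j$ labeled leaves is realized by $2j-1$ edge-disjoint live paths, possibly empty, directed away from $x$. There are $(2j-3)!!\le2^jj!$ such trees. Applying (T2) and summing from the leaves gives $\mathbb E|C(x)|^j\le j!(2\chi^2)^j$. Hence, $\mathbb E\,e^{c|C(x)|}\le2$.

For a set $A$, explore its nodes in turn. Given the earlier clusters, the new nodes found from $x$ form its cluster in a subgraph of $H$. The bounds therefore multiply. ■

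### B. Multipath Effect in Marginal Influences

Fix $r$, $z$, and $0<\varepsilon<1$. We describe $C(r)$ by its breadth-first layers, and remember only the most recent layers. Choose integers $K$, $B\ge2K$, $S\ge B$, and $M>2B$, in this order, so that
$$\begin{aligned}
2n\,e^{-cK}&\le\varepsilon/3,\\
n^2D^{2K}(K+1)(16\Delta/c^2)^{K+1}e^{-c(B-K)/2}&\le\varepsilon/3,\\
nD^{B+K}e^{-cS}&\le\varepsilon/3,\\
n^5D^{38S}e^{-c(M-2B)}&\le\varepsilon/2.
\end{aligned}\tag{4}$$
All four can be taken to be $\Theta(\log(n/\varepsilon))$.

For a sequence of node sets $L_0,\dots,L_\ell$, write $L_{i,j}=L_i\cup\dots\cup L_j$. Layers with indices outside $[0,\ell]$ are empty.

***Definition** 3:* A *profile* is a sequence of nonempty sets $L_0=\{r\},L_1,\dots,L_\ell$, with $\ell<n$, such that:

- **(P1)** $|L_{i-B,i}|\le S$ for every $i$.
- **(P2)** For $1\le i\le\ell$, each node of $L_i$ has a neighbor in $L_{i-1}$, and $L_i$ lies in one component of the subgraph of $H$ induced by $L_{i-B,i}$.
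- **(P3)** $L_i\cap L_j=\emptyset$ whenever $0<|i-j|\le M$.
- **(P4)** $z\in L_{\ell-B,\ell}$.

A profile is *simple* if all its layers are pairwise disjoint.

Let $d_i(v)=\prod_{x\in L_i}(1-w_{xv})$, where absent edges have weight zero. The *weight* of a profile is $\prod_{i=0}^\ell\phi_i$, where
$$\phi_i=y(L_i)\prod_{v\in L_{i+1}}\big(1-d_i(v)\big)\prod_{v\notin L_{i-B,i+1}}d_i(v).\tag{5}$$

***Lemma** 7:* The total weight of the simple profiles lies between $(1-\varepsilon)\tau(r,z)$ and $\tau(r,z)$.

Proof: Let $\mathcal E$ be the event that defines $\tau(r,z)$. Call an edge from layer $j$ to a layer $j'<j-B$ a *long back edge*. The weight of a simple profile is the probability that it lists the breadth-first layers of $C(r)$, that these layers have no mark, and that no long back edge is live. These are disjoint subevents of $\mathcal E$, which proves the upper bound.

*Three unlikely events.* Define the following increasing events:

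- $\mathcal F_1$: some node $x$ has $|C(x)|>K$.
- $\mathcal F_2$: the node set $A$ of some path of $H$ with at most $B+K$ nodes has $|C(A)|>S$.
- $\mathcal F_3$: some self-avoiding path of $H$ with $B-K$ edges has at most $K$ dead edges.

By Lemma 6, Eq. 4, and union bounds, the first two have probability at most $\varepsilon/3$ each.

A path witnessing $\mathcal F_3$ splits at its dead edges into at most $K+1$ disjoint live paths, with $B-K+1$ nodes in total. Let $P_j(x,x')$ be the probability of a live self-avoiding path with $j$ nodes from $x$ to $x'$. Then
$$\sum_{x',j}e^{cj/2}P_j(x,x')\le\mathbb E\big[|C(x)|^2e^{c|C(x)|/2}\big]\le16/c^2 .$$
Apply (T2), and sum over the endpoints and sizes of the pieces. Each piece after the first starts at a neighbor of the end of the previous one. This gives
$$\Pr[\mathcal F_3]\le n(K+1)(16\Delta/c^2)^{K+1}e^{-c(B-K)/2}.\tag{6}$$

In an outcome $\omega\in\mathcal E$, the event $\mathcal E$ is certified by the mark variables, the dead edges, and any one live path from $r$ to $z$. If $\mathcal F_i$ still holds after the edges of that path are made dead, then $\omega\in\mathcal E\,\square\,\mathcal F_i$.

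*The layers form a profile.* For each $\omega\in\mathcal E$, fix a shortest live path $\gamma=(\gamma_0,\dots,\gamma_g)$ from $r$ to $z$. Discard the outcomes in which $\mathcal F_1$ or $\mathcal F_2$ holds without the edges of $\gamma$. By (T2), they have probability at most $\frac23\varepsilon\,\tau(r,z)$.

In a remaining outcome, take $x\in L_j$ and a shortest live path from $r$ to $x$. Let $\gamma_i$ be the head of its last edge on $\gamma$, with $i=0$ if there is no such edge. We call $\gamma_i$ the *anchor* of $x$. The rest of the path has $j-i$ edges and avoids the edges of $\gamma$. Hence, $j-K<i\le\min\{j,g\}$.

The anchors of $L_{j-B,j}$ lie on a subpath of $\gamma$ with at most $B+K$ nodes, which gives (P1). Every node of $L_j$ is joined to $\gamma_{\max\{0,j-K+1\}}$ within $L_{j-B,j}$, which gives (P2). Property (P3) is automatic. Finally, $\ell-K<g$ gives (P4).

*Long back edges are unlikely.* Suppose that a remaining outcome $\omega$ has a live long back edge from $x$ to $x'$. Their anchors $\gamma_i$ and $\gamma_{i'}$ satisfy $i-i'>B-K$. Let $Q$ be the reverse of the walk that goes from $\gamma_i$ to $x$ and then to $x'$. It has at most $K$ edges, and these exist because friendships are mutual. Make them live, and call the result $\omega'$. The set $C(r)$ is unchanged, so $\omega'\in\mathcal E$.

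In $\omega'$, follow $\gamma$ to $\gamma_{i'}$, go to $x'$ without edges of $\gamma$, follow $Q$ to $\gamma_i$, and continue along $\gamma$ to $z$. This walk uses at most $K$ of the edges of $\gamma$ between $\gamma_{i'}$ and $\gamma_i$. Hence, $\omega'\in\mathcal E\,\square\,\mathcal F_3$.

We have $\Pr[\omega]\le D^K\Pr[\omega']$. Each $\omega'$ has at most $n(\Delta+1)^K2^K\le nD^K$ preimages, since it suffices to specify $Q$ and the changed edges. These outcomes therefore have probability at most $nD^{2K}\tau(r,z)\Pr[\mathcal F_3]$. By Eqs. 4 and 6, this is at most $\frac13\varepsilon\,\tau(r,z)$. ■

A *window* is a list of consecutive layers of a sequence that starts with $\{r\}$ and satisfies (P1) and (P2).

***Lemma** 8:* There are at most $nD^{2S+2T}$ windows, including the empty one, whose layer sizes sum to at most $T$.

Proof: The first layer lies in a connected set of at most $S$ nodes. It is specified by a closed walk of $2S$ steps, with pauses allowed, and one bit per step. This gives at most $nD^{2S}$ choices. Assign every later node to a neighbor in the preceding layer. For each node, in a fixed order, list the indices of its assigned neighbors followed by a separator. This string has at most $2T$ symbols from an alphabet of size $\Delta+1$, and it determines the other layers. ■

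It remains to bound the profiles that revisit a forgotten node. The idea is to erase their loops and to rejoin the remaining pieces with Lemma 5.

***Lemma** 9:* The total weight of the non-simple profiles is at most $\varepsilon\,\tau(r,z)$.

Proof: *Runs.* A *run* is a list $L_p,\dots,L_q$ of consecutive, pairwise disjoint layers of a profile. Its *true weight* is $y(L_{p,q})$ times the probability that it lists all breadth-first layers of $C(L_p)$. This is the product of the factors in Eq. 5 over $p\le i\le q$, with $L_{i-B,i+1}$ replaced by $L_{p,i+1}$ and $L_{q+1}$ replaced by $\emptyset$.

For $p+B\le i<q$, the replacement cannot decrease the factor. For any other $i$, it decreases the factor by at most a ratio of $D^{|L_i|}$. By (P1), $\prod_{i=p}^q\phi_i$ is therefore at most $D^{2S}$ times the true weight.

Fix a first layer $A$ with $|A|\le S$. The true weights of the runs that start with $A$ have these bounds:

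- All of them sum to at most $1$.
- Those that contain a given node $x$ sum to at most $\mathbb E[y(C(A))\mathbf 1_{x\in C(A)}]\le S\max_{v\in A}\tau(v,x)$. Here we use $y(C(A))\le y(C(v))$ for $v\in A$.
- Those with at least $M-2B$ layers sum to at most $2^Se^{-c(M-2B)}$, by Lemma 6.

*Decomposition.* Scan a non-simple profile, starting at $p=0$. Let $j$ be the first index such that $L_j$ meets some $L_i$ with $p\le i<j$, and choose a common node. By (P3), $j-i>M$. Split the scanned layers into a *head* $[p,i]$, a *loop* $[i+1,j-2B-1]$, and a *tail* $[j-2B,j]$. The head and the loop are runs, and the loop has at least $M-2B$ layers.

Restart at $p=j+1$, and repeat until the remaining layers form a *final run*, possibly empty. Let there be $s\ge1$ rounds, with common nodes $x_1,\dots,x_s$.

The *signature* of the profile records all tails, all nodes $x_h$, and the first layers of all heads, all loops, and the final run. By Lemma 8 with $T=2S$, there are at most $n^s(nD^{6S})^{3s+1}$ signatures with $s$ rounds. Fix one, and sum separately over its runs.

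*Summation.* The true weights of head $h$ sum to at most $S\tau(v_h,x_h)$, for some $v_h$ in its first layer. In particular, $v_1=r$.

If $z$ lies in the last $B+1$ layers of tail $s$, bound the sum for the final run by $1$, and set $v'_s=z$. Otherwise, (P4) puts $z$ in the final run. Its sum is then at most $S\tau(v_{s+1},z)$, for some $v_{s+1}$ in its first layer. Whenever $v_{h+1}$ is defined, use (P2) to choose a neighbor $v'_h$ of it in the last layer of tail $h$.

Tail $h$ contains a path of $H$ from $x_h$ to $v'_h$. Indeed, we can step back from $x_h$ to the layer of $v'_h$, and then apply the second part of (P2). The path has at most $2S$ nodes. With probability at least $D^{-4S}$, its edges are live and all other edges leaving its nodes are dead. Consequently,
$$\prod_{i\in\text{tail }h}\phi_i\le\prod_{i\in\text{tail }h}y(L_i)\le D^{4S}\tau(x_h,v'_h).$$

By Lemma 5, the product $\tau(v_1,x_1)\tau(x_1,v'_1)\tau(v_2,x_2)\cdots$ of all these terms is at most $D^s\tau(r,z)$. One signature thus contributes at most
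$$D^{2S(2s+1)}S^{s+1}\big(2^Se^{-c(M-2B)}\big)^sD^{4Ss+s}\,\tau(r,z)\le D^{3S}\big(D^{11S}e^{-c(M-2B)}\big)^s\tau(r,z).$$
All signatures with $s$ rounds contribute at most $\big(n^5D^{38S}e^{-c(M-2B)}\big)^s\tau(r,z)$. By Eq. 4, this is at most $(\varepsilon/2)^s\tau(r,z)$. Summing over $s\ge1$ completes the proof. ■

The order of the parameters matters here. The cost of cutting a profile depends on $S$ but not on $M$, whereas each erased loop gains a factor that is exponentially small in $M$.

### C. Multipath-sensitive Computation and Greedy Recommendation

Algorithm 1 sums the weights of all profiles. Its table entries are zero until they are first updated.

---

**Algorithm 1** Marginal Influence Computation

**Input:** The network $G$, the set $R$, the nodes $u$ and $t$, and the accuracy $\varepsilon$;
**Output:** An estimate of $\mu_R(u,t)$;

1: Set $r=t$ and $z=u$, and choose $K,B,S,M$ by Eq. 4;
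2: Set $\hat\tau=0$ and $F_0((\{r\}))=1$;
3: **for** $i=0$ to $n-1$ **do**
4: &emsp;**for** each window $W=(L_{i-M},\dots,L_i)$ with $F_i(W)>0$ **do**
5: &emsp;&emsp;If $z\in L_{i-B,i}$, add $F_i(W)\phi_i$ to $\hat\tau$, using $L_{i+1}=\emptyset$;
6: &emsp;&emsp;**for** each nonempty $L_{i+1}$ consistent with (P1)–(P3) **do**
7: &emsp;&emsp;&emsp;Add $F_i(W)\phi_i$ to $F_{i+1}((L_{i+1-M},\dots,L_{i+1}))$;
8: **return** $q_u\hat\tau$;

---

***Theorem** 3:* For fixed $\Delta,a,b,\chi$, Algorithm 1 is a deterministic FPTAS for $\mu_R(u,t)$ on the networks of $\mathcal N(\Delta,a,b)$ that satisfy Eq. 3. In particular, it is an FPTAS on all of $\mathcal N(\Delta,a,b)$ when $(\Delta-1)b<1$.

Proof: The conditions of Definition 3 and the factor $\phi_i$ involve only the stored window and the next layer. Hence, $\hat\tau$ is the total weight of all profiles. By Lemmas 7 and 9, $|\hat\tau-\tau(t,u)|\le\varepsilon\,\tau(t,u)$.

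A stored window has at most $S\lceil(M+1)/(B+1)\rceil=O(\log(n/\varepsilon))$ nodes. By Lemma 8, there are $(n/\varepsilon)^{O(1)}$ such windows. The next layer consists of at most $S$ out of at most $\Delta S$ neighbors, so it has at most $(e\Delta)^S$ choices. The $n$th power of the product of the input denominators is a common denominator for all entries. Exact arithmetic therefore takes polynomial time. ■

***Theorem** 4:* Under the assumptions of Theorem 3, targeted friend recommendation has a deterministic $(1-\frac1e-\varepsilon)$-approximation, for every $k$ and every audience. The running time is polynomial in the input length and $1/\varepsilon$.

Proof: Fix the states of all existing and potential edges. The number of newly influenced members of $\mathcal A$ is then a coverage function of $R$. Hence, $\sigma_{\mathcal A}$ is monotone and submodular, and $\sigma_{\mathcal A}(\emptyset)=0$.

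Run the greedy algorithm of [1, 23]. Estimate each gain $\sum_{t\in\mathcal A}\mu_R(u,t)$ by Algorithm 1 with accuracy $\varepsilon/2$. The selected candidate has at least $1-\varepsilon$ times the best gain. By submodularity, each step closes at least a $(1-\varepsilon)/k$ fraction of the gap to the optimum. The final ratio is at least $1-e^{-(1-\varepsilon)}\ge1-\frac1e-\varepsilon$. ■

## VI. Conclusion

This paper locates the computational threshold of the marginal influence in bounded-degree networks with mutual friendships and weights in a fixed interval $[a,b]$. For $(\Delta-1)b<1$, a logarithmic window of the cascade suffices for a deterministic FPTAS and for greedy targeted recommendation. For $(\Delta-1)b>1$, both tasks are NP-hard to approximate when $a<b$, and estimation is #BIS-hard when $a=b$.

The results have limits. The exponent of the running time depends on the constants and grows near the threshold, and no practical efficiency is claimed. The hard instances have exponentially small gains on one target. They do not obstruct additive estimates, or recommendation for an audience of all users, where sampling suffices. The critical case $(\Delta-1)b=1$ remains open, as does NP-hardness for equal weights.
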